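# Global Attraction in Heavily Loaded Supermarket Models with Spread-Out Service Times of Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supermarket model in which each customer joins the shortest of $d\ge2$ sampled first-come-first-served queues. The service time distribution is assumed to be spread out and to have finite variance, which allows every phase-type (PH) distribution. For each such distribution and each $d$, we find a threshold $\lambda_0<1$ such that, at every load $\lambda\in(\lambda_0,1)$, the mean-field dynamics has a unique fixed point and this point attracts every initial state of finite mean. At these loads, any fixed number of stationary queues become independent as the number of servers grows, and the expected sojourn time converges. This establishes the ansatz of Bramson, Lu and Prabhakar for these distributions under heavy load, with no condition on the hazard rate. If the service time and the initial state also have an exponential moment, then for $\lambda$ close to one the convergence is exponential, with rate at least a constant times $1-\lambda$.

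## 1 Introduction

A dispatcher in a large server farm cannot inspect every queue, so it samples a few and uses the shortest. The performance of this rule is usually predicted from the fixed point of a mean-field equation. To justify the prediction, one must show that the system actually settles at that fixed point. This matters most at high load and for the non-exponential service times met in practice.

For exponential service times the justification is due to Vvedenskaya, Dobrushin and Karpelevich [19] and Mitzenmacher [15]; see also Graham [9] and Luczak and McDiarmid [14]. Li, Lui and Wang [12] proposed to extend the comparison argument and the exponential convergence to all PH service times. Their equations differ from the mean-field limit, and the comparison principle fails for the correct equations (Remark 1). Their goal is the starting point of this paper.

For general service times, Bramson, Lu and Prabhakar [4] formulated an *ansatz*: in equilibrium, any fixed number of queues become independent, and each converges to the unique fixed point. For first-come-first-served (FCFS) queues routed by length, they proved it when the hazard rate is decreasing or the load is sufficiently small [5]. In [6] they derived tail asymptotics conditional on it. Further work includes stability by Foss and Chernova [8] and Bramson [3]; the finite-time limit by Aghajani and Ramanan [2]; global attraction for a Coxian class with decreasing hazard rates by Van Houdt [18]; and critical limits with autonomously modulated service by Kalimulina [10]. Agarwal and Ramanan [1] characterized the fixed points and conjectured convergence of the stationary distributions beyond decreasing hazard rates. The earlier preprint [7] also states stationary results, but the FCFS question is treated as open in [1], and we do not use [7].

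The aim of this paper is to remove the hazard rate condition at high load. Fix $d\ge2$ and a spread-out service time distribution of finite variance. For all loads $\lambda<1$ above a threshold depending on these two data, we prove global attraction from initial states of finite mean, and we prove the ansatz (Theorems 1 and 2). The load stays fixed as the number of servers grows. Under exponential moment assumptions we also obtain an exponential rate of at least $c(1-\lambda)$ (Theorem 3). The thresholds are not computed.

Our method replaces monotonicity by a renewal argument. The difference between two trajectories is carried by a Markov particle, much like a second-class particle in an interacting particle system. Its total variation can grow only at the lowest queue level, where idling disturbs the service clock. At high load that level sees an overloaded M/G/1 queue with arrival rate close to $d$. We show that, once positive and negative parts have cancelled, this queue returns exactly the fraction $1-1/d$ of a disturbance, for every service time distribution in our class.

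Section 2 describes the model. Section 3 shows that short queues become rare at high load. Section 4 gives the renewal argument. Section 5 treats the fixed point and the finite systems, and Section 6 the exponential rate. Section 7 contains examples, and Section 8 concludes.

## 2 Supermarket Model

This section defines the finite system and its mean-field dynamics, and records two integrability bounds.

Customers reach $n$ FCFS servers in a Poisson stream of rate $n\lambda$. Each samples $d\ge2$ servers uniformly, with or without replacement, and joins one with the fewest customers. Ties are broken uniformly. Service times are independent copies of a variable $S>0$ with law $G$, drawn when service begins. Throughout the paper we assume:

**(A)** $ES=1$, $ES^2<\infty$, and $G$ is spread out, that is, some convolution power of $G$ has a nonzero absolutely continuous component.

Put $\varepsilon=1-\lambda$ and assume $0<\varepsilon\le1/8$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $G$ and $d$. The total variation norm is written $\|\cdot\|$.

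The state of a server is $(Q,R)$, where $Q$ is the number of customers and $R$ is the residual time of the current service, with $R=0$ if $Q=0$. For $\lambda<1$ the finite system has a unique stationary distribution [3, 8], which is therefore exchangeable.

Let
$$h(x,y)=\sum_{i=0}^{d-1}x^iy^{d-1-i},\qquad\text{so that}\qquad (x-y)h(x,y)=x^d-y^d. \tag{1}$$
Suppose a fraction $s_k$ of the servers hold at least $k$ customers. Under sampling with replacement, a server holding $k$ customers receives arrivals at rate $\lambda h(s_k,s_{k+1})$. Under either sampling rule the rate is $\lambda d$ times the probability of beating $d-1$ sampled competitors. Hence it is at most $d$, and the two rules give rates within $C/n$ of each other.

A *trajectory* $\mu(t)$ is the law of a single queue $(Q(t),R(t))$ whose arrival rate at length $k$ is
$$\lambda_k(t)=\lambda h(s_k(t),s_{k+1}(t)),\qquad s_k(t)=P(Q(t)\ge k).$$
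We generate arrivals by thinning a Poisson process of rate $d$ with uniform marks. Two queues using the same marks and service times separate at rate at most $C\sup_k|s_k-s_k'|$. Picard iteration and Gronwall's inequality therefore give a unique trajectory from every initial law, and
$$\|\mu(t)-\mu'(t)\|\le e^{Ct}\|\mu(0)-\mu'(0)\|. \tag{2}$$
A *fixed point* is a law whose trajectory is constant. It is the equilibrium environment of [5, 6], with the elapsed service time omitted from the state.

The mean workload $m(t)=E[(Q(t)-1)^++R(t)]$ satisfies
$$m(t)=m(0)+\int_0^t\big[P(Q(u)=0)-\varepsilon\big]\,du. \tag{3}$$

To a law $\mu$ we attach the measure $\nu$ on $\{1,2,\dots\}\times(0,\infty)$ whose $k$th level is
$$\nu_k(dr)=\mu(Q\ge k,\ R\in dr).$$
This is a residual-time version of the representation in [2]. For laws of finite mean put $D(\mu,\mu')=\|\nu-\nu'\|$. Then
$$\sum_k|s_k-s_k'|\le D(\mu,\mu'),\qquad \|\mu-\mu'\|\le2D(\mu,\mu').$$

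Suppose $G$ is PH with irreducible representation $(\alpha,\mathbf T)$. Write $\mathbf e$ for the column of ones and $\mathbf T^0=-\mathbf T\mathbf e$. Let the row vector $\mathbf S_k$ split $s_k$ according to the service phase. The dynamics is then
$$\begin{aligned}
\dot{\mathbf S}_1&=\lambda(1-s_1^d)\alpha+\mathbf S_1\mathbf T+\mathbf S_2\mathbf T^0\alpha,\\
\dot{\mathbf S}_k&=\lambda_{k-1}(\mathbf S_{k-1}-\mathbf S_k)+\mathbf S_k\mathbf T+\mathbf S_{k+1}\mathbf T^0\alpha,\qquad k\ge2.
\end{aligned}\tag{4}$$

**Remark 1.** In [12] the arrival term is written with entrywise $d$th powers of the vectors $\mathbf S_k$. That counts only samples whose servers are all in the same phase. The arrival term in (4) agrees with [18]. For Erlang service with at least two phases, the first entry of $\dot{\mathbf S}_1$ strictly decreases in the second entry of $\mathbf S_1$. Thus (4) does not preserve the componentwise order.

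**Lemma 1.** *There is a nonincreasing integrable function $\Gamma(x)=C\sum_{j\ge0}P(S>x+j)$ on $[0,\infty)$ such that every queue considered in this paper satisfies*
$$P(R(t)>x)\le P(R(0)>t+x)+\Gamma(x).$$

**Proof:** The expected number of service starts in a unit interval is at most $C$. A service starting at time $u$ gives $R(t)>x$ only if its length exceeds $x+t-u$. Sum over unit intervals. The function $\Gamma$ is integrable because $ES^2<\infty$. ∎

**Lemma 2.** *Fix $\lambda$. Then $Q+R$ is uniformly integrable over all fixed points and the stationary one-server marginals of all finite systems.*

**Proof:** Letting $t\to\infty$ in Lemma 1 gives $P(R>x)\le\Gamma(x)$. It remains to treat $Q$.

Let $s_k=P(Q\ge k)$, and let $\beta_j$ be the rate of service starts with $j$ customers present. Arrivals that find at least $k$ customers have rate at most $\lambda s_k$, since their first sampled server must hold at least $k$. Balancing up- and downcrossings gives
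$$\sum_j\beta_j=\lambda,\qquad \sum_{j\ge k}\beta_j\le\lambda s_k\quad(k\ge2).$$

Let $J$ count the points of a rate $d$ Poisson process during an independent time with density $P(S>u)$. Then $EJ=dES^2/2$. Splitting time into services gives $s_k\le\sum_j\beta_jP(j+J\ge k)$. Therefore
$$\varepsilon s_k\le\sum_{j<k}\beta_jP(J\ge k-j),\qquad k\ge2.$$
Summing over $k\ge2$ yields $EQ\le1+EJ/\varepsilon$. Summing over $k>2K$, for an integer $K\ge1$, yields
$$\varepsilon E(Q-2K)^+\le E(J-K)^++EJ\cdot P(Q>K).$$
The right side tends to zero uniformly as $K\to\infty$. ∎

## 3 Queue Lengths under Heavy Load

Here we bound the spread of the queue lengths independently of the load, and deduce that short queues are rare at all large times.

A set $\mathcal K$ of initial laws is *admissible* if $Q+R$ is uniformly integrable over it. The word *eventually* means for all $t\ge t_0$ and all trajectories starting in $\mathcal K$. The time $t_0$ may depend on $\lambda$ and $\mathcal K$, but the constants $c$ and $C$ do not.

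Put $\Gamma_1(x)=1/x+\int_x^\infty\Gamma$, which tends to zero as $x\to\infty$. By Lemma 1, for each $x>0$ we eventually have
$$E(R-x)^+\le\Gamma_1(x),\qquad E[R;\mathcal A]\le xP(\mathcal A)+\Gamma_1(x)\tag{5}$$
for all events $\mathcal A$. In particular, $ER\le C$ eventually.

For $\delta\in(0,1)$ define
$$Z(t)=Q(t)-Q(0)-\int_0^t\big(\lambda_{Q(u)}(u)-1_{\{Q(u)>0\}}\big)\,du,$$
$$Y(t)=\sup_{u\ge0}\big(|Z(u)-Z(t)|-\delta|u-t|\big).$$

**Lemma 3.** *There is $K=K(\delta,G,d)$ such that $EY(t)\le K/12$ eventually.*

**Proof:** Let $N$ be a renewal counting process whose intervals have mean one and finite variance. Put $W_N(\ell)=\sup_{x\le\ell}|N(x)-x|$. For $\eta\in(0,1)$ let
$$M_+=\sup_x\big(N(x)-(1+\eta/2)x\big),\qquad M_-=\sup_x\big((1-\eta/2)x-N(x)\big).$$
Each is at most one plus the maximum of a random walk with negative drift. For $M_+$ the steps are bounded above, so $M_+$ has an exponential moment. For $M_-$ the steps have finite variance, so $EM_-<\infty$ by [11]. Moreover,
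$$(W_N(\ell)-\eta\ell)^+\le(M_+-\eta\ell/2)^++\ell\,1_{\{M_->\eta\ell/2\}}.$$
It follows that
$$\sum_{j\ge0}E\big(W_N(a2^j)-\eta a2^j\big)^+<\infty\qquad\text{for every }a>0. \tag{6}$$

The process $Z$ is the compensated arrival count, minus the departure count, plus the busy time. Hence its oscillation on $[v,v+\ell]$ is at most
$$1+\min(R(v),\ell)+2W_\Pi(d\ell)+2W_N(\ell). \tag{7}$$
Here $\Pi$ is the unit Poisson process obtained by time-changing the arrivals after $v$, and $N$ is built from the services that start after $v$.

Let $v_j=(t-2^j)^+$ and $I_j=[v_j,v_j+2^{j+1}]$. Then
$$Y(t)\le\operatorname{osc}_{I_0}Z+\sum_{j\ge1}\big(\operatorname{osc}_{I_j}Z-\delta2^{j-1}\big)^+.$$
The first term eventually has bounded mean. In the sum, share $\delta2^{j-1}$ equally among the four terms of (7). By (6), all but the residual term contribute a constant. With $\eta=\delta/8$, the residual term contributes at most
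$$\sum_j2^{j+1}P(R(v_j)>\eta2^j)\le\sum_j2^{j+1}\Gamma(\eta2^j)+\frac4\eta E[R(0);R(0)>\eta t].$$
We used Lemma 1 and $v_j+\eta2^j\ge\eta\max(t,2^j)$. The series on the right converges, and the last term tends to zero uniformly over $\mathcal K$. ∎

The next argument is in the spirit of the potential method of Peres, Talwar and Wieder [16]. We use a potential of linear growth with a moving origin, so that no exponential moment is needed.

**Proposition 1.** *Let $Q'$ be an independent copy of $Q$. Then $E|Q(t)-Q'(t)|\le C$ eventually.*

**Proof:** Take $\delta=6^{1-d}/201$, and let $K$ and $t_0$ be given by Lemma 3. The envelopes
$$Z^-(t)=\inf_u\big(Z(u)+\delta|u-t|\big),\qquad Z^+(t)=\sup_u\big(Z(u)-\delta|u-t|\big)$$
are $\delta$-Lipschitz. So $Q^\pm=Q-Z+Z^\pm$ have Lipschitz paths, with derivatives within $\delta$ of $\lambda_Q-1_{\{Q>0\}}$. Also
$$Q-Y\le Q^-\le Q\le Q^+\le Q+Y.$$

Let $F(x)=K\log(1+e^{x/K})$. Then $F(x)\ge x^+$, the derivative $F'$ is increasing, and $F'(x+K)\le eF'(x)$. Fix $t_1>t_0$. For $t\in[t_0,t_1]$ put
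$$z=\delta(t_1-t),\qquad \Phi(t)=EF(Q^--Q'^+-z),\qquad \Xi=F'(Q^--Q'^+-z).$$

Fix $t$. Given the whole path of the queue, draw $V$ uniformly from $[s_{Q+1},s_Q]$. Draw $V'$ in the same way for the copy. Then $V$ and $V'$ are independent and uniform on $[0,1]$, and a smaller rank $V$ belongs to a queue that is at least as long. By (1), $\lambda_Q$ is the conditional mean of $\lambda dV^{d-1}$.

If $V\ge V'$ or $Q=0$, then $\Xi\le F'(-z)$. Hence, for almost every $t$,
$$\Phi'(t)\le CF'(-z)+3\delta E[\Xi;V<V']-\lambda d\,E[\Xi\,(V'^{\,d-1}-V^{d-1});V<V']. \tag{8}$$
Let $\mathcal W=\{V'-V\ge1/6\}$. The quantity subtracted in (8) is at least $6^{1-d}E[\Xi;\mathcal W]$. We claim that
$$E[\Xi;V<V']\le(1+24e)E[\Xi;\mathcal W]\le67\,E[\Xi;\mathcal W]. \tag{9}$$

Outside $\mathcal W$, the relation $V<V'$ implies either $V<V'\le2/3$ or $1/3\le V<V'$. Introduce a third independent copy, marked by two primes.

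In the first case use the event $\{V''\ge5/6,\ Y''\le K\}$, which has probability at least $1/12$. On it, $Q''^+\le Q'^++K$ and $V''-V\ge1/6$. Thus $\Xi\le eF'(Q^--Q''^+-z)$, and independence gives
$$E[\Xi;V<V'\le2/3]\le12e\,E[\Xi;\mathcal W].$$

In the second case use $\{V''\le1/6,\ Y''\le K\}$. On it, $Q''^-\ge Q^--K$ and $V'-V''\ge1/6$. Replacing the first copy by the third gives the same bound. This proves (9).

By the choice of $\delta$, (8) and (9) give $\Phi'\le CF'(-z)$. Therefore
$$\Phi(t_1)\le EF\big(Q(t_0)-\delta(t_1-t_0)\big)+CK/\delta.$$
The expectation on the right tends to zero uniformly as $t_1\to\infty$, since $Q(t_0)$ is uniformly integrable. Finally, at time $t_1$ we have $(Q-Q')^+\le F(Q^--Q'^+)+Y+Y'$. ∎

**Proposition 2.** *Eventually $EQ(t)\le C/\varepsilon$. Moreover, for every $k$ and $\eta>0$ there is $\varepsilon_0=\varepsilon_0(k,\eta,G,d)>0$ such that, if $\varepsilon<\varepsilon_0$, then $P(Q(t)\le k)\le\eta$ eventually.*

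**Proof:** By (5) and Proposition 1, eventually $|EQ-m|\le C$, and
$$P(Q\le k)\le\frac{C}{EQ-k}\qquad\text{whenever }EQ>k. \tag{10}$$
Take $k=0$ and use (3). Whenever $m$ exceeds a suitable $C/\varepsilon$, it decreases at rate at least $\varepsilon/2$. This proves the first assertion.

Next fix $M\ge1$ and put $\ell=2M+1$. Suppose $m(t)\le M$. With probability at least $e^{-d\ell}/2$, the workload at time $t$ is at most $2M$ and no arrival occurs in $(t,t+\ell]$. On this event the server is idle for at least one time unit.

If $\varepsilon\ell\le e^{-d\ell}/4$, then (3) gives, whatever the value of $m(t)$,
$$m(t+\ell)\ge\min\{m(t)+e^{-d\ell}/4,\ M-1\}.$$
Hence $m\ge M-1$ eventually. Choose $M$ large and apply (10). ∎

## 4 A Renewal Solution for the Difference of Two Trajectories

This section shows that two trajectories $\mu(t)$ and $\mu'(t)$ starting in $\mathcal K$ merge when $\varepsilon$ is small. From now on, a prime on $\mu$, $\nu$, $Q$ or $R$ refers to the second trajectory.

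Label each customer by $(k,r)$, where $k$ is its position in the queue and $r$ is the residual time of the service in progress. Then $\nu(t)$ is the mean counting measure of the labels.

Under FCFS, a label is unaffected by later arrivals. Its residual decreases at unit speed. At a completion it moves down one level and draws a new residual from $G$, or disappears if it was at level one. Let $P_t$ be this substochastic semigroup, acting on measures from the right. Put $g=\delta_1\otimes G$ and $p_k=\nu_k-\nu_{k+1}$. Then
$$\nu(t)=\nu(0)P_t+\int_0^tA(\nu(u))P_{t-u}\,du, \tag{11}$$
where $A_1(\nu)=\lambda(1-s_1^d)G$ and $A_{k+1}(\nu)=\lambda_kp_k$ for $k\ge1$.

Let $a_k,b_k\in[0,d^2]$ be the first and second partial derivatives of $\lambda h$ at $(s_k,s_{k+1})$, that is, $a_k=\lambda\partial_xh$ and $b_k=\lambda\partial_yh$. Let $\kappa_k=\lambda ds_k^{d-1}$. The derivative of $A$ in the direction $\delta_{(k,r)}$ is
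$$\begin{cases}
\lambda_k\delta_{(k+1,r)}+a_k\,\delta_{k+1}\otimes p_k+b_{k-1}\,\delta_k\otimes p_{k-1}-\lambda_{k-1}\delta_{(k,r)},&k\ge2,\\[2pt]
\lambda_1\delta_{(2,r)}+a_1\,\delta_2\otimes p_1-\kappa_1g,&k=1.
\end{cases}\tag{12}$$
Differentiating (1) gives
$$\lambda_k+a_k\|p_k\|=\kappa_k\quad(k\ge1),\qquad \lambda_{k-1}-b_{k-1}\|p_{k-1}\|=\kappa_k\quad(k\ge2). \tag{13}$$

Let $B(t)$ be the average of the kernel (12) over the segment from $\nu'(t)$ to $\nu(t)$. A bar denotes the same average of a coefficient. With $\xi=\nu-\nu'$ we have exactly $A(\nu)-A(\nu')=\xi B$. Consequently $\xi(t)=\xi(u)U(u,t)$, where the signed kernel $U$ is the series solution of
$$U(u,t)=P_{t-u}+\int_u^tP_{v-u}B(v)U(v,t)\,dv. \tag{14}$$
Since $\|B(t)(x,\cdot)\|\le2d$, we have $\|\delta_xU(u,t)\|\le e^{2d(t-u)}$.

By (13), on the levels $k\ge2$ the kernel $B(t)$ is a Markov jump generator with total rate at most $d$. Let *the particle* $X$ follow $P_t$ and make these additional jumps, which are of two kinds.

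- An *ordinary jump*, at rate $\bar\lambda_k$, raises the level by one and keeps the residual.
- A *switch* leads to level $k$ or $k+1$ and draws a new residual. Its intensity $\omega_k$ satisfies
$$\omega_k(t,dr')\le d^2\,(\mu(t)+\mu'(t))\big(Q\in\{k-1,k\},\ R\in dr'\big). \tag{15}$$

The total upward rate is $\bar\kappa_k$. We stop the particle at the time $\tau$ when it enters level one. It enters with law $g$, independently of its past.

We shall need a bound on the residuals drawn by the particle. A draw from $G$ is at least one with positive probability. After such a draw, the next completion is preceded by a jump or by a full unit of time. Wald's identity, (5) and (15) therefore give the following, for large starting times.

**(W)** Up to any stopping time, the expected number and the expected sum of the residuals drawn are at most $C$ times one plus the expected elapsed time.

The series (14) also shows that $e^{-2d(t-u)}|U(u,t)|$ is dominated by the kernel of a killed Markov process. This process follows $P_t$ and jumps according to $|B|/(2d)$ at rate $2d$. Its level rises by at most a Poisson number of steps, and its draws can be counted as in (W). By Lemma 1, for $x=(k,r)$ and $t-u\le H$,
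$$|U(u,t)|\big(x,\{r'>z\}\big)\le C_H\big[1_{\{r>z\}}+\Gamma(z)+P(R(0)>u+z)+P(R'(0)>u+z)\big]. \tag{16}$$

**Lemma 4.** *There is $\eta_1=\eta_1(G,d)>0$ with the following property. Suppose that $L\ge2$ and that eventually $P(Q\ge L)\le\eta_1$ for both trajectories. Put $f(k,r)=(k-L)^++r$, and let $1\le\ell\le L$. Start the particle from $x$ at a sufficiently large time. Then the time until a completion first leaves it at a level at most $\ell$ has mean at most $2f(x)+C_{L-\ell}$, where $C_{L-\ell}$ depends only on $L-\ell$, $G$ and $d$.*

**Proof:** By (5) and (15), we can choose $\eta_1$ and $K$, depending only on $G$ and $d$, such that eventually
$$\bar\kappa_k\le\tfrac14\ \text{ for }k\ge L,\qquad \int(r'-r)^+\omega_k(dr')\le\tfrac14\ \text{ outside }\mathcal C=\{k\le L,\ r\le K\}. \tag{17}$$
Between jumps and completions, $f$ decreases at rate one. Before the particle reaches $\mathcal C$, completions occur only above level $L$, where they change $f$ by $S-1$. So $f(X_t)+t/2$ is a nonnegative local supermartingale until $\mathcal C$ is reached. The mean time to reach $\mathcal C$ is therefore at most $2f(x)$.

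From $\mathcal C$, wait for a time $T=2(K+L-\ell)$. With probability at least $e^{-dT}/2$, no jump occurs and the required completion takes place. By (W), the mean of $f$ at the end of this period is bounded in terms of $T$. Repeating the two steps proves the lemma. ∎

By Proposition 2 we may always take $L=\lceil C/\varepsilon\rceil$ and $\ell=1$. Thus, for all large $u$,
$$E_{u,(k,r)}(\tau-u)\le C_\varepsilon(k+r). \tag{18}$$

Define
$$w(k,r)=1+2dr\,1_{\{k=1\}},\qquad \|\zeta\|_w=\int w\,d|\zeta|.$$
Call a family of signed measures *$w$-tight* if the measures $w|\zeta|$ have bounded mass and their mass outside $\{k+r\le M\}$ tends to zero uniformly as $M\to\infty$.

**Lemma 5.** *For large $u$ and $\|\zeta\|_w<\infty$, there are signed measures $\Theta(t)$ and a signed measure $\chi$ on $[u,\infty)$ such that*
$$\zeta U(u,t)=\Theta(t)+\int_{[u,t]}gU(v,t)\,\chi(dv),\qquad \|\Theta(t)\|\le\|\zeta\|_w,\quad\|\chi\|\le\|\zeta\|_w. \tag{19}$$
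*As $T\to\infty$, we have $\|\Theta(u+T)\|+|\chi|((u+T,\infty))\to0$. This holds uniformly in $u$, in the two trajectories, and over any $w$-tight family of measures $\zeta$.*

**Proof:** By linearity it suffices to construct $\Theta$ and $\chi$ for $\zeta=\delta_x$.

If $x$ is above level one, split the series (14) at the first entrance to level one. This gives
$$\delta_xU(u,t)=P_{u,x}(X_t\in\cdot\,,\ \tau>t)+E_{u,x}[gU(\tau,t);\tau\le t]. \tag{20}$$

If $x=(1,r)$, apply (14) once. The original mass disappears after time $r$. Until then it emits the measure $-\bar\kappa_1g$ and a positive measure of mass $\bar\kappa_1\le d$ at level two, per unit time. Apply (20) to the latter. We obtain $\|\Theta\|\le1+dr$ and $\|\chi\|\le2dr$.

By (5), (15) and (18), the stated convergence is uniform for $x$ in bounded sets. The bounds in (19) extend it to $w$-tight families. ∎

Let $B^0$ be the kernel (12) with $\lambda_k=\kappa_k=d$ and $a_k=b_k=0$. Let $U^0(t)$ be the corresponding time-homogeneous evolution.

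We use the following coupling theorem [13, Chapter III; 17, Chapter 10]. Consider two renewal processes with the same spread-out interval law of finite mean, and with delays of finite mean. They can be coupled so that their renewal epochs agree after a time of finite mean.

Let $\rho_t$ be the law of the residual at time $t$ in a renewal process with interval law $G$, started at zero. Let $\rho_\infty(dr)=P(S>r)\,dr$, which has finite mean by (A). The coupling theorem shows that $\epsilon_*(t)=\|\rho_t-\rho_\infty\|$ is integrable and tends to zero.

**Lemma 6.** $\displaystyle\lim_{t\to\infty}\|gU^0(t)\|_w=1-\frac1d.$

**Proof:** An M/G/1 queue with arrival rate $d$ satisfies (11) with $A(\nu)=d\,g+\nu B^0$. Hence
$$\zeta(t):=gU^0(t)=\nu^1(t)-\nu^0(t),$$
where queue 1 starts with one fresh customer and queue 0 starts empty.

*Step 1: level one.* Since $d>1$, each queue has a number of busy periods of finite mean. So its idle probability $y(t)$ is integrable and tends to zero.

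Continue the services of each busy period as an infinite renewal process. Subtracting the continuation, which begins afresh when the busy period ends, gives
$$\nu_1(t)=E\sum_{\text{starts }v\le t}\rho_{t-v}-E\sum_{\text{ends }v\le t}\rho_{t-v}.$$
Therefore
$$\|\nu_1(t)-\rho_\infty\|\le y(t)+E\sum_{\text{starts and ends }v\le t}\epsilon_*(t-v).$$
The right side is integrable and tends to zero. With Lemma 1, this shows that
$$\int_0^\infty\|\zeta_1(t)\|\,dt<\infty,\qquad \int(1+r)\,|\zeta_1(t)|(dr)\to0. \tag{21}$$

*Step 2: total signed mass.* The mean workloads are
$$m^i(t)=i+(d-1)t+\int_0^ty^i(v)\,dv,\qquad i=0,1.$$
In law, queue 0 is queue 1 preceded by an idle period of mean $1/d$. Hence $m^1(t)-m^0(t)\to1-1/d$. Since $EQ=m-ER+s_1$, (21) shows that the total signed mass of $\zeta(t)$ also tends to $1-1/d$.

*Step 3: cancellation.* Let $\widetilde P_t$ be the semigroup of the queue with arrival rate $d$ on $\mathbb Z\times(0,\infty)$ that never idles. Put $\varphi_t=g\widetilde P_t$.

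From any two starting states, couple the completion processes so that their epochs agree from some finite time on. Apart from the independent Poisson arrival counts, the two levels then differ by a fixed random integer. The total variation distance between a Poisson law of mean $dt$ and a fixed integer shift of it tends to zero. Thus $\|\delta_x\widetilde P_t-\delta_{x'}\widetilde P_t\|\to0$. Since $\varphi_t=\varphi_v\widetilde P_{t-v}$, it follows that
$$\|\delta_x\widetilde P_{t-v}-\varphi_t\|\to0\qquad\text{for all fixed }x\text{ and }v.$$

Let $\widehat P_t$ be the same semigroup killed on entering level one. For $x$ above level one,
$$\delta_x\widehat P_t=\delta_x\widetilde P_t-E_x[\varphi_{t-\tau};\tau\le t].$$
Hence $\|\delta_x\widehat P_{t-v}-P_x(\tau=\infty)\varphi_t\|\to0$. By the form of $B^0$, the part of $\zeta(t)$ above level one is
$$d\int_0^t\big(\delta_2\otimes\zeta_1(v)\big)\widehat P_{t-v}\,dv.$$
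By (21) and dominated convergence, its distance from $\beta\varphi_t$ tends to zero for some real constant $\beta$. Step 2 forces $\beta=1-1/d$. Since $\varphi_t$ is a probability measure, (21) completes the proof. ∎

Fix $H=H(G,d)>0$ with $\|gU^0(H)\|_w\le1-1/(2d)$, and put $\gamma=1-1/(4d)$.

**Lemma 7.** *There is $\lambda_0=\lambda_0(G,d)<1$ such that, for $\lambda\in(\lambda_0,1)$, eventually $\|gU(u,u+H)\|_w\le\gamma$.*

**Proof:** Duhamel's formula gives
$$gU(u,u+H)-gU^0(H)=\int_0^HgU^0(v)\big(B(u+v)-B^0\big)U(u+v,u+H)\,dv.$$
By (16), the $w$-norm of this difference is eventually at most
$$C\int_0^H\!\!\int\Delta(u+v,x)\,|gU^0(v)|(dx)\,dv,\qquad \Delta(t,x)=\int(1+r')\,|B(t)-B^0|(x,dx'). \tag{22}$$

For $x=(k,r)$ we have $\Delta(t,x)\le C(1+r)$. The function $1+r$ is integrable for the fixed measure $|gU^0(v)|(dx)\,dv$ in (22). So there is $k_0=k_0(G,d)$ such that the levels above $k_0$ contribute at most $1/(8d)$.

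Suppose $P(Q\le k_0)\le\eta$ for both trajectories. For $k\le k_0$ and fixed $z>0$, (5) and (12) eventually give
$$\Delta(t,x)\le C(1+r)(\varepsilon+\eta)+C\big(z\eta+\Gamma_1(z)\big).$$
Choose $z$ large, then $\eta$ small, and then $\varepsilon$ small, using Proposition 2. The remaining levels then contribute at most $1/(8d)$. None of these choices depends on $\mathcal K$. ∎

**Theorem 1.** *Assume (A), let $d\ge2$, and let $\lambda_0(G,d)<\lambda<1$. For every admissible set $\mathcal K$,*
$$\lim_{t\to\infty}\ \sup_{\mu(0),\mu'(0)\in\mathcal K}D(\mu(t),\mu'(t))=0.$$

**Proof:** Fix $t_0$ beyond which the preceding estimates hold. For $u\ge t_0$, apply Lemma 5 at time $u+H$ to $\zeta=gU(u,u+H)$. By Lemma 7,
$$\|gU(u,t)\|\le\gamma+\gamma\sup_{u+H\le v\le t}\|gU(v,t)\|,\qquad t\ge u+H.$$
Induction on $\lfloor(t-u)/H\rfloor$ gives $\|gU(u,t)\|\le M:=\max\{e^{2dH},(1-\gamma)^{-1}\}$.

Let $\psi(T)$ be the supremum of $\|gU(u,t)\|$ over $u\ge t_0$, $t\ge u+T$ and all pairs of trajectories from $\mathcal K$. The measures $gU(u,u+H)$ form a $w$-tight family, by (16) and the Poisson bound on the level. Splitting the integral in (19) at $u+H+T$ yields
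$$\psi(H+2T)\le\gamma\psi(T)+o(1)\qquad\text{as }T\to\infty.$$
Since $\psi$ is bounded and nonincreasing, it tends to zero.

Finally, $|\xi(t_0)|\le\nu(t_0)+\nu'(t_0)$. These measures are $w$-tight because $Q(t_0)+R(t_0)$ is uniformly integrable. Apply Lemma 5 to $\xi(t)=\xi(t_0)U(t_0,t)$ and split the integral in the same way. This gives $\|\xi(t)\|\to0$ uniformly. ∎

## 5 The Fixed Point and Asymptotic Independence

We now pass to the finite systems in equilibrium. The same argument produces the fixed point.

Let $\Pi_n^{(j)}$ be the stationary joint law of $j$ given servers in the $n$-server system. Let $T_n$ be the stationary sojourn time of a customer.

**Theorem 2.** *Assume (A), let $d\ge2$, and let $\lambda_0(G,d)<\lambda<1$.*

1. *There is exactly one fixed point $\pi$, and $E_\pi(Q+R)<\infty$.*
2. *Every trajectory with $E(Q(0)+R(0))<\infty$ satisfies $D(\mu(t),\pi)\to0$.*
3. *For every $j$, $\|\Pi_n^{(j)}-\pi^{\otimes j}\|\to0$ as $n\to\infty$.*
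4. *As $n\to\infty$, $ET_n\to\lambda^{-1}\sum_{k\ge1}\pi(Q\ge k)$.*

**Proof:** We begin with the standard finite-time coupling. Fix an initial configuration, and let $\mu(t)$ be the trajectory starting from its empirical measure.

For each server, run an auxiliary queue with the same initial state, Poisson marks and service times, but with the rates $\lambda_k(t)$. The auxiliary queues are independent, and the average of their laws is $\mu(t)$. Their empirical tails $\widehat s_k$ satisfy
$$E\sup_k|\widehat s_k(t)-s_k(t)|^2\le\frac1n\sum_{k\ge1}s_k(t)\le\frac{E_{\mu(0)}Q+t}{n}.$$
Let $e_n(t)$ be the expected fraction of servers that have separated from their auxiliary queues by time $t$. Then
$$e_n(t)\le C\int_0^t\Big(e_n(u)+n^{-1}+\sqrt{(E_{\mu(0)}Q+u)/n}\Big)\,du.$$
So $e_n(t)\to0$, uniformly over initial configurations with bounded $E_{\mu(0)}Q$. Sampling $j$ indices with or without replacement differs by $O(j^2/n)$. Hence the law at time $t$ of $j$ uniformly chosen distinct servers is within $o(1)$ of $\mu(t)^{\otimes j}$, with the same uniformity.

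Now start the system in equilibrium. By Lemma 2 and the de la Vallée-Poussin criterion, there is a superlinear $\phi\ge0$ with $\phi(0)=0$ such that $E\phi(Q+R)\le C_*$ for all $n$. The set
$$\mathcal K_M=\{\mu:E_\mu\phi(Q+R)\le M\}$$
is admissible. It contains the stationary empirical measure with probability at least $1-C_*/M$.

Let $\mu^\circ(t)$ be the trajectory from the empty state. Stationarity, exchangeability and the coupling give
$$\limsup_{n\to\infty}\|\Pi_n^{(j)}-\mu^\circ(t)^{\otimes j}\|\le\frac{2C_*}M+2j\sup_{\mu(0)\in\mathcal K_M}D(\mu(t),\mu^\circ(t)).$$
By Theorem 1, and since $M$ is arbitrary, the left side tends to zero as $t\to\infty$.

Taking $j=1$ shows that $\mu^\circ(t)$ is Cauchy in total variation. Its limit $\pi$ is a fixed point by (2), and assertion 3 follows. By Lemma 2, every fixed point has finite mean. Theorem 1 therefore gives uniqueness and assertion 2. Assertion 4 follows from assertion 3, Lemma 2 and Little's law. ∎

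## 6 Exponential Rate of Convergence

This section adds an exponential moment and obtains a rate proportional to $1-\lambda$. The main step is to sharpen (18) by comparing the particle with a queue at the fixed point.

**Theorem 3.** *Assume (A), let $d\ge2$, and suppose $Ee^{\theta_0S}<\infty$ for some $\theta_0>0$. There are $\lambda_*<1$ and $c>0$, depending only on $G$, $d$ and $\theta_0$, with the following property. If $\lambda_*<\lambda<1$ and $Ee^{\theta_0(Q(0)+R(0))}<\infty$, then*
$$D(\mu(t),\pi)\le C_0\,e^{-c(1-\lambda)t},\qquad t\ge0,$$
*where $C_0$ may also depend on $\lambda$ and $\mu(0)$.*

**Proof:** In this proof, constants may depend on $\theta_0$. Apply Section 4 to the pair $\mu(t)$ and $\mu'(t)=\mu(t+1)$. Both converge to $\pi$. By Lemma 1, eventually $P(R>x)\le Ce^{-\theta_0x}$ for all $x$, along both trajectories.

Let $\lambda_k^\pi$ be the arrival rates at the fixed point. Let $\ell$ be the largest integer with $\pi(Q>\ell)\ge1-1/(7d)$. Proposition 2, applied to $\pi$, gives $2\le\ell\le C/\varepsilon$ for small $\varepsilon$. For $0\le k\le\ell$,
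$$\lambda_k^\pi\ge\lambda d\,\big(1-1/(7d)\big)^{d-1}\ge3/2.$$
Since $\pi(Q\le\ell+1)>1/(7d)$, Proposition 1 gives $E_\pi(Q-\ell)^+\le C$. So Lemma 4 applies with a level $L$ satisfying $\ell<L\le\ell+C$.

*Step 1: a reference queue.* Consider the queue with arrival rates $\lambda_k^\pi-\varepsilon\ge11/8$, stopped at its exit time $\sigma$ from the levels $\{2,\dots,\ell\}$. Call an exit to level one a *success*. Let $q_k$ be the probability of success from a fresh service at level $k$, with $q_1=1$.

Compare this queue with the M/G/1 queue of arrival rate $11/8$, whose embedded random walk has positive drift. This gives the following escape property, for these rates and also for the rates $\lambda_k^\pi$. From a fresh service at any level $1\le j\le\ell$, with probability at least $c$ the queue reaches $\ell+1$ before any completion leaves it at or below $j$.

Downward steps have size one and begin a fresh service. The escape property therefore gives
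$$Ee^{-dS}\,q_{k-1}\le q_k\le(1-c)\,q_{k-1}. \tag{23}$$
It also bounds by $C$ the expected number of steps from $j+1$ to $j$, and hence from $j$ to $j+1$. As the upward rate exceeds one, the time $O_j$ spent at level $j$ before $\sigma$ has mean at most $C$, from any starting state. A level $j<k$ is reached from $k$ with probability at most $(1-c)^{k-j}$. Thus
$$E_k\sigma\le C(\ell-k+1). \tag{24}$$

From any state at level $j$, the success probability is at most $q_{j-1}\le Cq_j$. By the Markov property,
$$E_k[O_j;\text{success}]\le C\,P_k(\text{reach }j)\,q_j\le Cq_k. \tag{25}$$
For $j\le k$ the last step uses $P_k(\text{reach }j)\,q_j=q_k$. For $j>k$ it uses $q_j\le q_k$.

By (3), the stationary queue with rates $\lambda_k^\pi$ is idle with probability $\varepsilon$. It therefore starts busy periods at rate at least $\varepsilon$. By the escape property, it passes from $\{Q\le1\}$ to $\{Q>\ell\}$ at rate at least $c\varepsilon$. Reverse passages have the same rate.

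Each reverse passage ends with a step from $\ell+1$ to $\ell$ followed by a success, and such steps have rate at most one. So the success probability of this queue from level $\ell$ is at least $c\varepsilon$. Lowering the arrival rates can only increase that probability, as one sees by using common marks and service times. With (23),
$$q_k\ge c\varepsilon(\ell-k+1),\qquad2\le k\le\ell. \tag{26}$$

*Step 2: the mean of $\tau$.* At large times $|\bar\lambda_j-\lambda_j^\pi|\le\varepsilon$ for all $j$. On the levels $2\le j\le\ell$, the particle is then the reference queue with extra jumps. By (15), their rate is at most
$$z_j=C\big(\pi(Q\in\{j-1,j\})+\varepsilon\big),\qquad\text{and}\qquad\sum_{j\le\ell}z_j\le C.$$

When no trial is in progress, let a *trial* begin at the next completion that leaves the particle at a level $k\in[2,\ell]$. The trial ends at exit from these levels or at the first extra jump. By Jensen's inequality, (25) and (26), it ends at level one with probability at least
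$$E_k\big[e^{-\sum_jz_jO_j};\text{success}\big]\ge cq_k\ge c\varepsilon(\ell-k+1).$$

By (24) and (W), the length of the trial and the value of $f$ at its end both have mean at most $C(\ell-k+1)$. By Lemma 4, so does the further wait until the next trial or $\tau$.

Thus the expected time charged to a trial is at most $C/\varepsilon$ times its probability of ending at level one. At most one trial ends there. Summing over the trials gives
$$E_{u,x}(\tau-u)\le C\big(\varepsilon^{-1}+f(x)\big). \tag{27}$$

*Step 3: the tail of $\tau$.* For small $\theta\le\theta_0/16$ put
$$\theta'=\log Ee^{\theta S}=\theta+O(\theta^2),\qquad\Psi(k,r)=\exp\big(\theta r+\theta'(k-L)^+\big).$$
We may assume $\theta\le\theta'\le2\theta$. Completions above level $L$ preserve the mean of $\Psi$. By (17), the drift of $\Psi$ outside $\mathcal C$ is at most
$$\Psi\Big[-\theta+\tfrac14(e^{\theta'}-1)+e^{\theta'}\!\int\big(e^{\theta(r'-r)^+}-1\big)\omega_k(dr')\Big]\le\Psi\big(-\theta/2+C\theta^2\big).$$
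Fix $\theta$ so that this is at most $-\theta\Psi/4$.

On $\mathcal C$ the function $\Psi$ is bounded. By (W) and the exponential tails of the draws, jumps and completions from $\mathcal C$ add at most $C$ to its mean per unit time interval. Hence
$$E_{u,x}[\Psi(X_{u+T});\tau>u+T]\le e^{-\theta T/4}\Psi(x)+C_1.$$

Let $\mathcal V=1+\Psi/(4C_1)$ and $T=C_2/\varepsilon$. Since $f\le\Psi/\theta$, (27) shows that for large $C_2$,
$$P_{u,x}(\tau>u+T)\le\tfrac14\mathcal V(x),\qquad e^{-\theta T/4}\le\tfrac14.$$
It follows that $E_{u,x}[\mathcal V(X_{u+T});\tau>u+T]\le\mathcal V(x)/2$. Iterating, we find $c_1\in(0,\theta]$ with
$$P_{u,(k,r)}(\tau>u+t)\le Ce^{2\theta(k+r)}e^{-c_1\varepsilon t},\qquad t\ge0. \tag{28}$$

*Step 4: the renewal equation.* Insert (28) into the construction of Lemma 5. For $\zeta$ placed at time $u$ we obtain
$$\|\Theta(u+t)\|+|\chi|((u+t,\infty))\le Ce^{-c_1\varepsilon t}\int e^{4\theta(k+r)}\,d|\zeta|. \tag{29}$$
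The larger exponent allows for the emission period of length $r$ at level one.

Take $\zeta=gU(u,u+H)$, placed at time $u+H$. The integral in (29) is at most $C$, by (16), the Poisson bound on the level and the Cauchy–Schwarz inequality. Since $\|\chi\|\le\gamma$, for $\delta=c\varepsilon$ with $c$ small,
$$\int e^{\delta(v-u)}\,|\chi|(dv)\le\gamma+\frac{C\delta}{c_1\varepsilon-\delta}\le\frac{1+\gamma}2.$$
Multiply (19) by $e^{\delta(t-u)}$ and repeat the induction in the proof of Theorem 1. This gives $\|gU(u,t)\|\le Ce^{-\delta(t-u)}$ for all $u\ge t_0$, where $t_0$ is sufficiently large.

The integral in (29) is finite for $\zeta=\xi(t_0)$, because $E[Qe^{4\theta(Q+R)}]$ is finite at times $t_0$ and $t_0+1$. By (19) and (29),
$$D(\mu(t),\mu(t+1))\le C_0e^{-\delta t}.$$
Sum over $t,t+1,t+2,\dots$ and use Theorem 2. ∎

**Remark 2.** By (3), the mean workload falls at speed at most $1-\lambda$. Removing a fixed excess of work therefore takes a time of order at least $(1-\lambda)^{-1}$, which is the time scale in the exponent of Theorem 3.

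## 7 Examples

We apply the theorems to three families of service times, each normalized to mean one.

**Example one** (PH distributions). Every PH distribution satisfies (A) and has an exponential moment. Let $\lambda_0<\lambda<1$, and let $\boldsymbol\pi_k$ be the phase vectors of the stationary queue with law $\pi$. Then every solution of (4) with finite initial mean queue length satisfies
$$\sum_{k\ge1}\|\mathbf S_k(t)-\boldsymbol\pi_k\|_1\to0.$$
If $\mathbf S_k(0)=0$ for some $k$ and $\lambda$ is close enough to one, this sum is at most $C_0e^{-c(1-\lambda)t}$. This is the convergence sought in [12], for the equations (4) under heavy load.

To deduce it from Theorems 2 and 3, put $\mathbf x_k=\mathbf S_k-\boldsymbol\pi_k$. The corresponding measure $\xi_k$ has density $\mathbf x_ke^{\mathbf Tr}\mathbf T^0$. These densities form a finite-dimensional space, so $|\mathbf x_k\mathbf T^0|+|\mathbf x_k\mathbf e|\le C\|\xi_k\|$. Here constants may depend on the representation. From (4),
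$$\dot{\mathbf x}_1=\mathbf x_1\mathbf T+\mathbf z_1,\qquad \dot{\mathbf x}_k=\lambda_{k-1}(\mathbf x_{k-1}-\mathbf x_k)+\mathbf x_k\mathbf T+\mathbf z_k,\qquad\sum_k\|\mathbf z_k\|_1\le C\|\xi\|.$$
Put $\mathbf v=(-\mathbf T)^{-1}\mathbf e$, $N_1=|\mathbf x_1|\mathbf v$ and $N_2=\sum_{k\ge2}|\mathbf x_k|\mathbf v$. Since $\lambda_k$ is nonincreasing in $k$,
$$\dot N_1\le-cN_1+C\|\xi\|,\qquad\dot N_2\le-cN_2+dN_1+C\|\xi\|.$$
Both assertions follow.

**Example two** (Erlang distributions). With two or more phases the hazard rate is strictly increasing. The decreasing hazard rate results of [5, 18] do not apply, and componentwise comparison fails by Remark 1. Theorems 2 and 3 apply to every number of phases and every $d\ge2$, above a load threshold depending on both.

**Example three** (Lognormal and power-law distributions). Theorem 2 covers the lognormal distribution, which is simulated in [1] in support of the conjecture made there. It also covers Pareto distributions of index greater than two.

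More generally, assume (A) and suppose that $\log P(S>x)/\log x\to-\beta$ with $\beta\in(2,\infty]$. Assuming the ansatz, Theorem 1.1 of [6] states that the limiting stationary tails $P_k$ satisfy
$$\lim_{k\to\infty}k^{-1}\log_d\log(1/P_k)=q_d(\beta),$$
where $q_d(\beta)\in(0,1)$ for finite $\beta$ and $q_d(\infty)=1$. By Theorem 2, this doubly exponential decay holds unconditionally for $\lambda\in(\lambda_0(G,d),1)$, with $P_k=\pi(Q\ge k)$.

## 8 Concluding Remarks

For each $d\ge2$ and each spread-out service time distribution of finite variance, we have shown that the mean-field fixed point describes the equilibrium of large FCFS supermarket models at all loads close enough to one. Two facts replace the comparison principle. The spread of the queue lengths is eventually bounded independently of the load, and an overloaded M/G/1 queue returns only the fraction $1-1/d$ of a disturbance.

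The threshold depends on the service time distribution and on $d$, and we make no claim about intermediate loads. Constant service times are excluded, because the cancellation in Lemma 6 needs the renewal process to forget its phase. Infinite variance is excluded as well. It would be useful to find explicit thresholds, and to decide whether one threshold serves all $d$ for a given distribution.

## References

[1] P. Agarwal and K. Ramanan (2020). Invariant states of hydrodynamic limits of randomized load balancing networks. arXiv:2008.08510.

[2] R. Aghajani and K. Ramanan (2019). The hydrodynamic limit of a randomized load balancing network. *Annals of Applied Probability* **29**, 2114–2174.

[3] M. Bramson (2011). Stability of join the shortest queue networks. *Annals of Applied Probability* **21**, 1568–1625.

[4] M. Bramson, Y. Lu and B. Prabhakar (2010). Randomized load balancing with general service time distributions. In *Proceedings of ACM SIGMETRICS*, 275–286.

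[5] M. Bramson, Y. Lu and B. Prabhakar (2012). Asymptotic independence of queues under randomized load balancing. *Queueing Systems* **71**, 247–292.

[6] M. Bramson, Y. Lu and B. Prabhakar (2013). Decay of tails at equilibrium for FIFO join the shortest queue networks. *Annals of Applied Probability* **23**, 1841–1878.

[7] M.C. Fittipaldi, M. Jonckheere and S.I. López (2018). Convergence properties of many parallel servers under power-of-D load balancing. arXiv:1809.05373.

[8] S. Foss and N. Chernova (1998). On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems* **29**, 55–73.

[9] C. Graham (2000). Chaoticity on path space for a queueing network with selection of the shortest queue among several. *Journal of Applied Probability* **37**, 198–211.

[10] E.Yu. Kalimulina (2026). Critical heavy traffic and diffusion limits for shortest-of-d dynamic routing. arXiv:2611.22569.

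[11] J. Kiefer and J. Wolfowitz (1956). On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* **27**, 147–161.

[12] Q.-L. Li, J.C.S. Lui and Y. Wang (2011). A matrix-analytic solution for randomized load balancing models with phase-type service times. arXiv:1101.4306.

[13] T. Lindvall (1992). *Lectures on the Coupling Method*. Wiley.

[14] M. Luczak and C. McDiarmid (2006). On the maximum queue length in the supermarket model. *Annals of Probability* **34**, 493–527.

[15] M. Mitzenmacher (2001). The power of two choices in randomized load balancing. *IEEE Transactions on Parallel and Distributed Systems* **12**, 1094–1104.

[16] Y. Peres, K. Talwar and U. Wieder (2015). Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms* **47**, 760–775.

[17] H. Thorisson (2000). *Coupling, Stationarity, and Regeneration*. Springer.

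[18] B. Van Houdt (2018). Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239.

[19] N.D. Vvedenskaya, R.L. Dobrushin and F.I. Karpelevich (1996). Queueing system with selection of the shortest of two queues: an asymptotic approach. *Problems of Information Transmission* **32**.
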